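# Fair Clustering with Outliers: When Must the Exponent Be $k\ell$?

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(\alpha,\beta)$-fair clustering, the clients are divided into $\ell$ groups, and the share of each group in each of the $k$ clusters must lie between prescribed bounds. Even when the centers are given, finding the cheapest fair assignment is hard. The known FPT algorithms, with or without outliers, solve an integer program with $k\ell$ integer variables. We ask whether this product has to appear in the exponent.

For exact solutions, it does. Under the Exponential Time Hypothesis, fair assignment has no $2^{o(k\ell)}|I|^{O(1)}$-time algorithm, even in $\mathbb R^3$ and without outliers.

For approximate solutions, it does not. In metrics of constant doubling dimension, we give a $(1+\epsilon)$-approximation for fair $k$-median with $m$ outliers that runs in time $2^{(k+\ell)\,\mathrm{polylog}(k+\ell+m)}|I|^{O(1)}$ for fixed $\epsilon$. In arbitrary metrics, we give an $O(\log k)$-approximation for fair $k$-median in time $(k\ell)^{O(\ell)}|I|^{O(1)}$, improving the $n^{O(\ell)}$ time of Dai, Makarychev and Vakilian. Our algorithms violate neither the fairness bounds nor the outlier budgets.

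## 1 Introduction

Fair variants of $k$-Median have been studied extensively since the work of Chierichetti et al. [7]. In the model of Bera et al. [4] and Bercea et al. [5], each group of clients must make up a prescribed range of fractions of every cluster. Constant-factor approximations can be found in polynomial time if small additive violations are allowed [4, 5]. Without violations, a main difficulty lies in assigning the clients after the centers have been chosen.

Dabas, Gupta and Inamdar [9] added an outlier budget for each group, which leads to the following problem.

> **Fair Assignment with Outliers (FAO)**
>
> **Input:** An instance $I$ consisting of a metric $d$, a set $C$ of $n$ clients partitioned into groups $C_1,\dots,C_\ell$, a set $F$ of $k$ centers, rational vectors $\alpha,\beta\in[0,1]^\ell$, and integer budgets $0\le m_g\le|C_g|$ with sum $m$.
>
> **Task:** Discard at most $m_g$ clients of each group $g$, and find an assignment $\sigma$ of the others to $F$ such that
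> $$\beta_g|\sigma^{-1}(f)|\le|\sigma^{-1}(f)\cap C_g|\le\alpha_g|\sigma^{-1}(f)|\qquad\text{for all } f\in F,\ g\in[\ell],$$
> minimizing $\sum_c d(c,\sigma(c))$.

This is the problem WFAO of [9], with each weighted client written as co-located copies. In *Fair $k$-Median with Outliers*, we must also choose $F$, of size at most $k$, from a set $\mathcal F$ of facilities.

**FPT algorithms.** Bandyapadhyay, Fomin and Simonov [3] solve the outlier-free assignment problem in time $(k\ell)^{O(k\ell)}|I|^{O(1)}$, using one integer variable for each center and group. They deduce a $(3+\epsilon)$-approximation for fair $k$-median in general metrics, and a $(1+\epsilon)$-approximation in Euclidean spaces. The integer program is extended to outliers in [9]. Jaiswal and Kumar [14] give another reduction that removes outliers, and Bhore, Gadekar and Inamdar [6] give approximation schemes for doubling and other metrics.

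As far as we know, every FPT algorithm that respects arbitrary bounds $\alpha,\beta$ exactly and has a constant or logarithmic ratio has $k\ell$ in its exponent. Faster algorithms for integer programming [16, 18] remain exponential in the number of variables. This suggests a question.

> Does fair assignment need time exponential in the *product* of the number of centers and the number of groups, or is their *sum* enough?

**Other related work.** Dai, Makarychev and Vakilian [10] obtain an $O(\log k)$-approximation for fair $k$-median without violations in time $n^{O(\ell)}$. When $\alpha=\beta$, they improve the time to $(kp)^{O(\ell)}\log n+\mathrm{poly}(n)$. Here $p$ is the size of a smallest nonempty fair set, which can be as large as $n$. A polynomial-time approximation with a larger ratio is known for the different constraint of pairwise fairness [2].

### 1.1 Our Results and Techniques

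Throughout, let $Q=k+\ell+m+2$. Our algorithms are randomized and succeed with probability at least $2/3$.

**Theorem 1 (Informal).** *FAO has an $O(\log k)$-approximation in time $Q^{O(\ell)}|I|^{O(1)}$. For constant doubling dimension and fixed $\epsilon$, it has a $(1+\epsilon)$-approximation in time $2^{(k+\ell)\,\mathrm{polylog}\,Q}|I|^{O(1)}$.*

**Theorem 2 (Informal).** *Under ETH, FAO cannot be solved exactly in time $2^{o(k\ell)}|I|^{O(1)}$, even in $\mathbb R^3$ with $m=0$.*

Thus the exact algorithms of [3, 9] are optimal up to a logarithmic factor in the exponent. The table lists the consequences of Theorem 1 for clustering, omitting polynomial factors.

| Problem | Metric | Ratio | Earlier time | Our time |
|---|---|---|---|---|
| Fair $k$-Median | Arbitrary | $O(\log k)$ | $n^{O(\ell)}$ [10] | $(k\ell)^{O(\ell)}$ |
| With outliers | Arbitrary | $O(\log k)$ | Exponential in $k\ell$, for ratio $3+\epsilon$ [9] | $\binom{k+m}{k}Q^{O(\ell)}$ |
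| With outliers | Constant dimension | $1+\epsilon$ | Exponential in $k\ell$ [3, 9] | $2^{(k+\ell)\,\mathrm{polylog}\,Q}$ |

**Cluster sizes and comparison to related work.** The algorithm of [10] runs a dynamic program on a random tree. Its state counts the clients of each group served in a subtree, which gives $n^\ell$ states. We also work on trees, but treat feasibility and cost separately.

Once the cluster sizes are fixed, fair assignment is a flow problem. So the task is to find good sizes that some fair assignment realizes. If the sizes are realizable at all, they are realizable by clusters whose compositions are all close to the overall composition. Such a witness may be very expensive, but it can be found using only $n\cdot Q^{O(\ell)}$ states. We then discard the witness and keep its sizes. The cost is bounded by a separate argument, in which we move proportional slices of the optimal clusters.

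**Cells.** This argument has an additive error of $(k\ell)^2$ times the diameter of the centers, so we use it only inside cells of very small diameter. At a suitable scale, the number of clients that leave their cell is bounded independently of $n$. A second dynamic program tracks these clients exactly.

**The lower bound.** Two nearby centers can store many bits in the digits of their cluster sizes. Rounding in the fairness constraints reads these digits, and one group reads a digit at all pairs of centers simultaneously.

The rounding lemma below is the classical proximity argument of Cook et al. [8], applied to transportation matrices. Confining a dynamic program to a tube around a line also appears in Eisenbrand and Weismantel [11]. Encoding hard problems by fractional parts goes back to Lagarias [15].

## 2 Preliminaries

We write $\mathbb N$ for the non-negative integers and $|y|$ for the sum of the coordinates of $y$. Let
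$$K=\{y\in\mathbb R_{\ge0}^\ell:\ \beta_g|y|\le y_g\le\alpha_g|y|\text{ for all }g\}.$$
A cluster is fair exactly when its vector of group counts lies in $K$. Since $K$ is a convex cone, fair clusters can be merged. In particular, we may assume that the centers are at distinct locations. For non-negative vectors $s,s'$ on a metric space with $|s|=|s'|$, let $\mathsf{EMD}(s,s')$ be the minimum cost of transporting $s$ to $s'$.

A weighted graph $G$ *dominates* a set of points if it contains them as vertices and $d_G\ge d$ on them.

**Proposition 1** (Fakcharoenphol, Rao and Talwar [12]). *There is a constant $c_0$ such that, for every $q$-point metric, each of the following can be sampled in polynomial time.*

1. *Partitions $\mathcal P_i$, $i\in\mathbb Z$, whose parts have diameter at most $2^i$, with $\sum_i2^i\Pr[\mathcal P_i\text{ separates }u,v]\le c_0\log(2q)\,d(u,v)$ for all $u,v$.*
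2. *A dominating tree $G$ with $\mathbb E\,d_G(u,v)\le c_0\log(2q)\,d(u,v)$ for all $u,v$.*

**Proposition 2** (Talwar [17]). *Given $\epsilon\in(0,1]$ and a finite metric of constant doubling dimension and aspect ratio at most $\Delta\ge4$, one can sample in polynomial time a dominating graph $G$, with a tree decomposition of width $(\epsilon^{-1}\log\Delta)^{O(1)}$, such that $\mathbb E\,d_G(u,v)\le(1+\epsilon)d(u,v)$ for all $u,v$.*

In statements about doubling metrics, hidden constants depend on the dimension.

**Lemma 1.** *Let $Y$ be an integer matrix and $Z$ a real matrix, both $q\times\ell$ with all rows in $K$. Suppose that they have the same row sums and the same column sums. Then there is an integer matrix $Y'$ with these row and column sums, with all rows in $K$, and with $|Y'_{fg}-Z_{fg}|\le q\ell$ for all $f,g$.*

*Proof.* The matrix $Y-Z$ has zero row and column sums, so it is a circulation on the complete bipartite graph of rows and columns. Decomposing it into cycles gives $Y-Z=\sum_j\lambda_j\Gamma_j$, with at most $q\ell$ terms and $\lambda_j>0$. Each $\Gamma_j$ is a $\{0,\pm1\}$-matrix with zero row and column sums, and its nonzero entries agree in sign with $Y-Z$. Put
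$$Y'=Y-\sum_j\lfloor\lambda_j\rfloor\Gamma_j=Z+\sum_j(\lambda_j-\lfloor\lambda_j\rfloor)\Gamma_j.$$
This matrix is integral, has the required sums, and is within $q\ell$ of $Z$ in every entry. Each entry lies between the corresponding entries of $Y$ and $Z$. For a fixed row sum, membership in $K$ is an interval condition on each entry, so the rows of $Y'$ lie in $K$. ∎

Two cases can be settled in time $(m+1)^{O(\ell)}|I|^{O(1)}$. First, by merging, an instance is feasible exactly when removing some allowed vector of outliers leaves a total count vector in $K$. Second, a solution of cost zero discards all clients not located at a center, and leaves a vector in $K$ at each center. We find such a solution by going through the centers and recording the reachable outlier vectors.

From now on, assume that $0<\mathsf{OPT}<\infty$. We also assume that we know a number $\Lambda$ with $\mathsf{OPT}\le\Lambda\le2\,\mathsf{OPT}$, by trying all values $2^jd(c,f)$ with $0\le j\le\lceil\log n\rceil$.

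## 3 The Algorithm

Fix $\epsilon\in(0,1]$, taking $\epsilon=1$ for general metrics. For the analysis, fix an optimal solution $\sigma^*$. Let $\pi(c)$ be a center nearest to $c$.

**Cells.** Sample the partitions of Proposition 1 for $F$. Consider a level $i$, put $\rho=2^i$, and call the parts of $\mathcal P_i$ *cells*. A client $c$ is a *resident* of the cell containing $\pi(c)$ if $d(c,\pi(c))\le\rho$. Otherwise it is *remote*. A client is *regular* if it is a resident that $\sigma^*$ serves within its own cell. All other clients, including the outliers, are *irregular*.

Put $h=\lfloor2\epsilon\Lambda/\rho\rfloor$, and call the level *good* if at most $h$ clients are irregular. The algorithm tries the $J=\lceil20(1+c_0\log(2k))/\epsilon\rceil$ highest levels with $\rho\le\epsilon\Lambda/(m+k^2\ell^2)$. Each of these levels satisfies
$$m\le h,\qquad h\rho\le2\epsilon\Lambda,\qquad k^2\ell^2\rho\le\epsilon\Lambda,\qquad \max\{h,\Lambda/\rho\}\le Q^{O(1/\epsilon)}.\tag{1}$$

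**Lemma 2.** *With probability at least $9/10$, one of the levels tried is good.*

*Proof.* Let $N_i$ count the irregular non-outliers at level $i$. For each such client $c$, either $2^i<d(c,\pi(c))$, or $\mathcal P_i$ separates $\pi(c)$ from $\sigma^*(c)$. We have $d(c,\pi(c))\le d(c,\sigma^*(c))$ and $d(\pi(c),\sigma^*(c))\le2d(c,\sigma^*(c))$. Hence
$$\mathbb E\sum_i2^iN_i\le(2+2c_0\log(2k))\,\mathsf{OPT}.$$
By Markov's inequality, the sum is at most $J\epsilon\Lambda$ with probability at least $9/10$. In that case some level tried has $N_i\le\epsilon\Lambda/\rho$. Since also $m\le\epsilon\Lambda/\rho$, this level is good. ∎

We skip levels with more than $h$ remote clients, as they are not good. Fix one of the other levels.

**Sites and tables.** Choose a representative center $r_T$ in each cell $T$. The *sites* are the representatives and the remote clients. A resident of $T$ belongs to the site $r_T$, and a remote client belongs to itself. Every client is thus within $2\rho$ of its site. Let $A_v\in\mathbb N^\ell$ count the clients of site $v$ by group. We abbreviate the subscript $r_T$ to $T$.

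Consider a cell $T$ and a vector $b\in K\cap\mathbb N^\ell$ with $|b|\le n$ and $\|b-A_T\|_1\le2h$. Form a client set $X_T(b)$ with group counts $b$ from the residents of $T$. In each group, either delete arbitrary residents or add dummy clients at $r_T$, as needed. Let $\mathsf{opt}_T(b)$ be the minimum cost of a fair assignment of $X_T(b)$ to $T$ without outliers. It is finite because $b\in K$.

The next lemma is the main step. Its proof is in Section 4.

**Lemma 3.** *One can compute a fair assignment of $X_T(b)$ to $T$, of cost $\mathsf{tab}_T(b)$, with either of the following guarantees.*

1. *$\mathbb E\,\mathsf{tab}_T(b)\le O(\log 2k)\,\mathsf{opt}_T(b)+(|T|\ell)^2\rho$, in time $Q^{O(\ell)}|I|^{O(1)}$.*
2. *$\mathsf{tab}_T(b)\le(1+2\epsilon)\,\mathsf{opt}_T(b)+(|T|\ell)^2\rho$, in time $(2k/\epsilon)^{O(k)}Q^{O(\ell)}|I|^{O(1)}$.*

We compute these values for all $T$ and $b$, using the first guarantee in general metrics and the second in doubling metrics.

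**Plans.** A *plan* gives each site $v$ a vector $b_v\in\mathbb N^\ell$ of served clients and a vector $o_v\in\mathbb N^\ell$ of discarded clients. We require $b_T\in K$ for every cell, $b_v=0$ at remote sites, and
$$o_v\le A_v,\qquad\sum_vo_v\le(m_1,\dots,m_\ell),\qquad\sum_vb_v=\sum_v(A_v-o_v),\qquad\sum_v\|A_v-b_v\|_1\le2h.$$

A *move* $(u,v,g)$ takes one unit of group $g$ from a site $u$ to a representative $v$, and has length $d(u,v)$. A *routing* of a plan is a multiset of moves that turns $(A_v-o_v)_v$ into $(b_v)_v$. The *value* of a plan is $\sum_T\mathsf{tab}_T(b_T)$ plus the minimum total length of a routing.

The following two lemmas are proved in Section 5.

**Lemma 4.**

1. *A plan can be converted in polynomial time into a feasible solution whose cost is at most the value of the plan plus $10h\rho$.*
2. *At a good level, there is a plan $(b^*,o^*)$ with a routing $R^*$ of at most $h$ moves, each of length at most $4\Lambda$, such that $\sum_T\mathsf{opt}_T(b^*_T)+\mathrm{length}(R^*)\le\mathsf{OPT}+7h\rho$.*

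**Lemma 5.** *Suppose that $G$ dominates the sites and is given with a tree decomposition of width at most $t$, where $t\ge1$. In time $h^{O(t\ell)}(|I|+|G|)^{O(1)}$, one can find a plan of value at most*
$$\min\Big(\sum_T\mathsf{tab}_T(b_T)+\sum_{(u,v,g)\in R}d_G(u,v)\Big),$$
*provided that this minimum is finite. The minimum is over all plans $(b,o)$ and their routings $R$ with at most $h$ moves.*

**Choosing $G$.** In a general metric, sample the tree of Proposition 1 for the representatives. Attach each remote client to its nearest representative by an edge of its true length. For every site $u$ and representative $v$, the triangle inequality gives
$$\mathbb E\,d_G(u,v)\le O(\log2k)\,d(u,v).\tag{2}$$

In a doubling metric, take a maximal set of sites with pairwise distances greater than $\rho$. Split this net into the connected components formed by pairs at distance at most $6\Lambda$. There are at most $k+h$ sites, so by (1) each component has aspect ratio $Q^{O(1/\epsilon)}$. Apply Proposition 2 to each component, and attach every other site to its nearest net point by an edge of its true length.

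The resulting graph has width $(\epsilon^{-1}\log Q)^{O(1)}$. If $d(u,v)\le4\Lambda$, then the net points of $u$ and $v$ lie in one component, and
$$\mathbb E\,d_G(u,v)\le(1+\epsilon)d(u,v)+6\rho.\tag{3}$$

The algorithm applies Lemma 5 and then Lemma 4(1). It returns the cheapest solution over all choices of $\Lambda$ and the level. We can now prove the formal version of Theorem 1.

**Theorem 3.** *FAO admits an $O(\log2k)$-approximation in time $Q^{O(\ell)}|I|^{O(1)}$. In metrics of constant doubling dimension, it admits a $(1+\epsilon)$-approximation in time*
$$(2k/\epsilon)^{O(k)}\cdot2^{\ell\,(\epsilon^{-1}\log Q)^{O(1)}}\cdot|I|^{O(1)}.$$

*Proof.* Each level has at most $k(4h+1)^\ell$ table entries. The running times follow from (1) and Lemmas 3 and 5.

For the cost, condition on partitions for which some level tried is good, and fix that level. The plan and routing of Lemma 4(2) do not depend on the randomness in the tables or in $G$. The additive errors in Lemma 3 sum to at most $k^2\ell^2\rho$. In a general metric, (1) and (2) therefore bound the expected cost by
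$$O(\log2k)(\mathsf{OPT}+7h\rho)+k^2\ell^2\rho+10h\rho=O(\log2k)\,\mathsf{OPT}.$$
In a doubling metric, (1) and (3) bound it by
$$(1+2\epsilon)(\mathsf{OPT}+7h\rho)+k^2\ell^2\rho+16h\rho=(1+O(\epsilon))\,\mathsf{OPT}.$$
Apply Markov's inequality to the cost minus $\mathsf{OPT}$, with failure probability $1/10$. Together with Lemma 2, this gives success probability at least $0.81$. Rescaling $\epsilon$ completes the proof. ∎

## 4 Single Cell Case

In this section we prove Lemma 3. Fix $T$ and $b\ne0$, and write $X=X_T(b)$ and $\mathsf{opt}=\mathsf{opt}_T(b)$. Fix an optimal fair assignment $\tau:X\to T$, and let $s^*$ be its vector of cluster sizes.

Call $s\in\mathbb N^T$ *realizable* if some fair assignment of $X$ has cluster sizes $s$. Equivalently, some integer matrix with rows in $K$ has row sums $s$ and column sums $b$. We first show that any realizable vector near $s^*$ is good enough, and then show how to find one.

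### 4.1 From sizes to an assignment

**Lemma 6.** *Given a realizable $s$, one can compute in polynomial time a fair assignment of cost at most $\mathsf{opt}+\mathsf{EMD}(s^*,s)+(|T|\ell)^2\rho$.*

*Proof.* Consider the following flow problem. Each client $c$ of group $g$ supplies one unit, and has an arc of cost $d(c,f)$ to a node $(f,g)$ for each $f\in T$. The arc from $(f,g)$ to $f$ must carry between $\lceil\beta_gs_f\rceil$ and $\lfloor\alpha_gs_f\rfloor$ units. The node $f$ demands $s_f$ units. Integral flows are precisely the fair assignments with sizes $s$. By flow integrality, it suffices to exhibit a fractional flow of the stated cost.

Let $(p_{ff'})$ be an optimal transport from $s^*$ to $s$. For each client with $\tau(c)=f$, assign a fraction $p_{ff'}/s^*_f$ of it to $f'$. By the triangle inequality, this costs at most $\mathsf{opt}+\mathsf{EMD}(s^*,s)$.

Let $Z$ be the resulting matrix of group counts. Its row sums are $s$ and its column sums are $b$. Each row is a non-negative combination of count vectors of clusters of $\tau$, so it lies in $K$. Since $s$ is realizable, Lemma 1 gives an integer matrix $Y'$ with the same sums and with rows in $K$, at total entrywise distance at most $(|T|\ell)^2$ from $Z$.

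Turn $Z$ into $Y'$ by reassigning at most this much client mass within the groups. Each unit adds at most $\rho$ to the cost, as $T$ has diameter at most $\rho$. Because $Y'$ is integral, the result satisfies the rounded arc bounds. ∎

### 4.2 Finding realizable sizes

Take a tree that dominates $T$. By pruning and adding edges of length zero, we may assume that it is rooted, has leaf set $T$, and has at most two children per node. For an edge $e$, let $\lambda_e$ be its length and $S_e$ the set of leaves below it. Define a vector $\iota(s)$ by
$$\iota(s)_e=\lambda_e\sum_{f\in S_e}s_f.$$
If $|s|=|s'|$, then $\|\iota(s)-\iota(s')\|_1$ is the transportation cost in the tree. It is therefore at least $\mathsf{EMD}(s,s')$.

**Lemma 7.** *Given a rational vector $z$ indexed by the edges, one can find a realizable $s$ minimizing $\|\iota(s)-z\|_1$ in time $Q^{O(\ell)}$ times a polynomial.*

*Proof.* Let
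$$\mathcal U=\Big\{y\in\mathbb N^\ell:\ |y|\le|b|,\ \ \Big\|y-\frac{|y|}{|b|}\,b\Big\|_\infty\le k^2\ell\Big\}.$$
This set has at most $(n+1)(2k^2\ell+1)^\ell$ elements. Call a labeling of the nodes by vectors of $\mathcal U$ *valid* if the leaf labels lie in $K$, every other label is the sum of its children's labels, and the root has label $b$. The coordinate sums of the leaf labels of a valid labeling form a realizable vector.

Conversely, let $s$ be realizable. The matrix $Z_{fg}=s_fb_g/|b|$ has rows in $K$, row sums $s$, and column sums $b$. Lemma 1 gives an integer witness $Y'$ for $s$ within $k\ell$ of $Z$ in every entry. The sum of any set of rows of $Y'$ lies in $\mathcal U$. So $s$ arises from a valid labeling.

The objective is a sum of terms $\big|\lambda_e|y|-z_e\big|$, where $y$ is the label just below $e$. A bottom-up dynamic program minimizes it over valid labelings with $O(|\mathcal U|^2)$ transitions per node. ∎

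*Proof of Lemma 3.* Since $s^*$ is realizable, the vector $s$ returned by Lemma 7 satisfies
$$\mathsf{EMD}(s^*,s)\le\|\iota(s^*)-z\|_1+\|\iota(s)-z\|_1\le2\|\iota(s^*)-z\|_1.\tag{4}$$
Let $\pi_T$ assign each client of $X$ to a nearest center in $T$, and let $\hat s$ be its cluster sizes. Then
$$\|\iota(s^*)-\iota(\hat s)\|_1\le\sum_{c\in X}d_{\rm tree}(\tau(c),\pi_T(c)),\qquad\sum_{c\in X}d(\tau(c),\pi_T(c))\le2\,\mathsf{opt}.\tag{5}$$

For the first guarantee, use the tree of Proposition 1 and $z=\iota(\hat s)$. The claim follows from (4), (5) and Lemma 6.

For the second, use a minimum spanning tree of $T$, which stretches distances by a factor of at most $k$. By (5), $\|\iota(s^*)-\iota(\hat s)\|_1\le2k\,\mathsf{opt}$. If $\mathsf{opt}=0$, then $z=\iota(\hat s)$ suffices. Otherwise, guess $\Lambda'\in[\mathsf{opt},2\,\mathsf{opt}]$ as in Section 2.

Fewer than $k$ edges have positive length. On each of them, add to $\iota(\hat s)_e$ a multiple of $\epsilon\Lambda'/k$ of absolute value at most $3k\Lambda'$, in all possible ways. This gives $(2k/\epsilon)^{O(k)}$ vectors $z$, one of which has $\|\iota(s^*)-z\|_1\le\epsilon\Lambda'/2\le\epsilon\,\mathsf{opt}$. Apply Lemmas 7 and 6 to each and keep the cheapest assignment. The claim follows from (4). ∎

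## 5 Analysis of Multiple Cells Case

Suppose that two client sets have the same group counts. Then there is a group-preserving bijection between them that fixes their common clients. We *copy* an assignment from one set to the other by composing it with such a bijection. Copying preserves fairness.

We also use the fact that every resident or dummy client of a cell is within $2\rho$ of every center of that cell.

*Proof of Lemma 4.* (1) Compute a shortest routing by minimum cost flow. By the triangle inequality, we may assume that no site both sends and receives the same group. Site $v$ then sends $(A_{vg}-o_{vg}-b_{vg})^+$ units of group $g$, so there are at most $2h$ moves.

At each site, discard arbitrary clients according to $o_v$, and carry out the moves with arbitrary remaining clients. Each cell $T$ now holds a client set with counts $b_T$. Copy the stored assignment of $X_T(b_T)$ to this set. The result is feasible, and there are three kinds of served clients.

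- An unmoved client that belongs to $X_T(b_T)$ pays what it pays in the stored assignment.
- Any other unmoved client was deleted when $X_T(b_T)$ was formed. There are at most $2h$ of these over all cells, and each pays at most $2\rho$.
- A moved client pays at most the length of its move plus $3\rho$.

The total is at most the value of the plan plus $4h\rho+6h\rho$.

(2) Let $b_T^*$ count the clients that $\sigma^*$ serves in $T$, and let $o_v^*$ count its outliers at site $v$. Each $b_T^*$ is a sum of vectors in $K$. Each irregular client contributes at most $2$ to $\sum_v\|A_v-b_v^*\|_1$, and regular clients contribute nothing. Hence $(b^*,o^*)$ is a plan.

For each served irregular client $c$, put into $R^*$ a move from its site to the representative of the cell that serves it. Its length is at most $d(c,\sigma^*(c))+3\rho\le4\Lambda$. So the length of $R^*$ exceeds the cost of the irregular clients by at most $3h\rho$.

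To bound $\mathsf{opt}_T(b_T^*)$, copy $\sigma^*$ from the clients it serves in $T$ to $X_T(b_T^*)$. The common clients are regular and keep their cost. Every other member of $X_T(b_T^*)$ is a dummy or an irregular resident. Over all cells there are at most $h$ of each kind, and each pays at most $2\rho$. So $\sum_T\mathsf{opt}_T(b_T^*)$ exceeds the cost of the regular clients by at most $4h\rho$. ∎

*Proof of Lemma 5.* Orient the edges of $G$ arbitrarily. We search for a plan together with flows $\phi_e\in\{-h,\dots,h\}^\ell$. The net outflow must be $A_v-o_v-b_v$ at each site $v$, and zero at all other vertices. The objective is
$$\sum_T\mathsf{tab}_T(b_T)+\sum_e\mathrm{length}(e)\,\|\phi_e\|_1.$$
By path decomposition and domination, this is at least the value of the plan.

Use a nice tree decomposition in which each edge is introduced once and each vertex is forgotten once. A state records:

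- for each vertex of the bag, its net outflow along the edges introduced so far, restricted to $\{-h,\dots,h\}^\ell$;
- the sum of $o_v$ over the forgotten sites, restricted by the budgets;
- the sum of $\|A_v-b_v\|_1$ over the forgotten sites, restricted to at most $2h$.

When an edge is introduced, we choose its flow. When a site is forgotten, we choose $o_v$, which determines $b_v$. We then check the conditions at $v$, and add the table entry if $v$ is a representative. Other vertices can be forgotten only with zero net outflow. At a join node, states and costs add. Since $m\le h$, each node has $h^{O(t\ell)}$ states and transitions.

Finally, take a plan with a routing of at most $h$ moves, and send each move along a simple shortest path of $G$. Restricted to any set of edges, such a path contributes $-1$, $0$ or $1$ to the net outflow of a vertex. The resulting flow therefore respects all restrictions on the states, and the dynamic program considers it. ∎

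## 6 Extension to Fair $k$-Median with Outliers

It remains to choose the centers. Standard candidate lists suffice.

**Theorem 4.** *Fair $k$-Median with Outliers admits an $O(\log2k)$-approximation in time $\binom{k+m}{k}Q^{O(\ell)}|I|^{O(1)}$. In metrics of constant doubling dimension, it admits a $(1+\epsilon)$-approximation in time*
$$(Q/\epsilon)^{O(k)}\cdot2^{\ell\,(\epsilon^{-1}\log Q)^{O(1)}}\cdot|I|^{O(1)}.$$

*Proof.* Here $\mathsf{OPT}$ denotes the clustering optimum. As in [9], consider unconstrained $(k+m)$-Median with facilities $\mathcal F\cup C$. Its optimum is at most $\mathsf{OPT}$, since a center can be opened at every outlier. A constant-factor approximation [1] gives a set $F_0$ of at most $k+m$ points with $\sum_cd(c,F_0)\le\zeta\,\mathsf{OPT}$, where $\zeta=O(1)$.

Let $f$ range over the centers of the nonempty optimal clusters, and let $n_f$ be the cluster sizes. By the triangle inequality,
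$$\sum_fn_f\,d(f,F_0)\le(1+\zeta)\,\mathsf{OPT}.\tag{6}$$
Moving whole clusters to new facilities preserves feasibility, even if some of them merge.

Replace each point of $F_0$ by a nearest facility, and call the resulting set $F_1$. Then $d(f,F_1)\le2d(f,F_0)$. By (6), some subset of $F_1$ of size $\min\{k,|F_1|\}$ supports a solution of cost at most $(3+2\zeta)\mathsf{OPT}$. Running Theorem 3 on all these subsets proves the first claim. It also handles the case $\mathsf{OPT}=0$ of the second.

For the second claim, guess $\Lambda\in[\mathsf{OPT},2\,\mathsf{OPT}]$. For each $p\in F_0$ and each power of two $r\in[\Lambda/n,\,2(1+\zeta)\Lambda]$, take an $\epsilon r$-net of the facilities within distance $r$ of $p$. This gives $(k+m)(2/\epsilon)^{O(1)}\log(2n)$ candidates.

Each optimal center $f$ has a candidate within distance $2\epsilon(d(f,F_0)+\Lambda/n)$. By (6), some set of at most $k$ candidates supports a solution of cost $(1+O(\epsilon))\mathsf{OPT}$. Since $(\log 2n)^k\le(2k)^{O(k)}n$, there are $(Q/\epsilon)^{O(k)}n$ such sets. Run Theorem 3 on each, and rescale $\epsilon$. ∎

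## 7 Lower Bound for Exact Fair Assignment

We now prove the formal version of Theorem 2. For randomized algorithms, ETH should be read in its randomized form.

**Theorem 5.** *Assume ETH. For every constant $c$, there are $\gamma>0$ and $k_0$ such that no algorithm computes a $(1+(k\ell)^{-5})$-approximation for FAO in time $O(2^{\gamma k\ell}|I|^c)$, even in Euclidean $\mathbb R^3$ with $m=0$ and $\beta=0$. This holds for instances with $k=\Theta(\ell)$, and also for each fixed $k\ge k_0$ divisible by $4$.*

Taking $\mathcal F=F$ gives the same bound for fair $k$-median.

We reduce from satisfiability of a formula $\varphi$ with at most three literals per clause and at most three occurrences per variable. Let $\nu$ be the total number of occurrences. By ETH, sparsification [13], and the usual splitting of variables, there is $\mu>0$ such that this problem has no $O(2^{\mu\nu})$-time algorithm. The reduction has two integer parameters $1\le w\le\kappa\le\sqrt\nu$.

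### 7.1 Blocks and tests

Distribute the variables greedily among $\kappa$ *variable blocks*, and the clauses among $\kappa$ *clause blocks*, so that each block has at most $L=\lceil\nu/\kappa\rceil+3$ occurrences. The occurrences are the edges of a bipartite multigraph on the blocks. By König's theorem, we can color them with $[L]$ so that the occurrences in any one block have distinct colors.

Each block has its own bits $x_1,\dots,x_L$, one per color, subject to at most $L$ equations.

- In a variable block, two consecutive occurrences of a variable, with colors $g$ and $g'$, give the equation $x_g-x_{g'}=0$ if their signs agree, and $x_g+x_{g'}=1$ otherwise.
- In a clause block, the bits of a clause with $j$ literals must sum to $j-1$.

Call a choice of bits for all blocks *consistent* if all equations hold and every occurrence has bit $1$ in at least one of its two blocks. A consistent choice exists exactly when $\varphi$ is satisfiable. Indeed, the variable blocks record the truth values of the literals, and the unique zero of each clause points to a true literal.

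Within each block, combine the equations in bundles of at most $w$, using multipliers $1,3,\dots,3^{w-1}$. A bundle is an equation $a\cdot x=z$ with $\|a\|_1\le2\cdot3^w$, and $|a\cdot x-z|<3^w$ for all bit vectors $x$. The residual of each original equation lies in $[-2,2]$. Looking at the first nonzero residual modulo $3$ shows that a bundle holds exactly when all its equations hold.

Put $B=100\cdot3^w$. A *test* is a triple $(a,z,r)$ with $a\in\mathbb Z^{\{0,\dots,L\}}$. Its *frequency* is $\theta=\sum_ga_gB^{-g-1}$. Its *deviation* at a real number $\xi$ is the distance from $B\theta\xi-z$ to $B\mathbb Z$. Writing $e_g$ for the unit vectors, we use:

- the *digit tests* $(e_g,\,0.5,\,0.7)$ for $0\le g\le L$;
- the *bit tests* $(e_g,\,1,\,0.5)$ for $1\le g\le L$;
- a *bundle test* $(a,\,z,\,0.5)$, with $a_0=0$, for each bundle of each block.

Negating $a$ and $z$ if necessary, we have $0\le\theta\le1$. Say that $\xi$ *encodes* $x\in\{0,1\}^L$ if $\xi/B^g$ is within $2/B$ of $x_g+B\mathbb Z$ for all $g\in[L]$.

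**Lemma 8.**

1. *The number $\xi=\sum_{g=1}^Lx_gB^g$ encodes $x$, and every digit test has deviation at most $0.6$ at $\xi$.*
2. *If every digit test has deviation less than $0.8$ at $\xi$, then $\xi$ encodes some bit vector.*
3. *If $\xi$ encodes $x$, then a bit or bundle test has deviation at most $0.04$ when $a\cdot x=z$, and at least $0.96$ otherwise.*

*Proof.* For (1), $\xi$ is a multiple of $B$, which handles the digit test with $g=0$. For $g\ge1$, the higher digits contribute a multiple of $B$ to $\xi/B^g$, and the lower digits contribute at most $2/B$.

For (2), each $g$ has a number $\xi_g\equiv\xi\pmod{B^{g+1}}$ with $\xi_g/B^g\in(-0.3,1.3)$. For $g\ge1$, the number $x_g=(\xi_g-\xi_{g-1})/B^g$ is an integer within $1.3/B$ of $\xi_g/B^g$. Hence $x_g\in\{0,1\}$, and $\xi$ encodes $x$.

For (3), the number $B\theta\xi=\sum_ga_g\xi/B^g$ is within $2\|a\|_1/B\le0.04$ of $a\cdot x+B\mathbb Z$. Moreover, $a\cdot x-z$ is an integer of absolute value less than $B/100$. ∎

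### 7.2 From tests to groups

There is one group for each test, and one *filler* group with upper bound $1$. This determines $\ell$. All lower bounds and outlier budgets are zero. Set
$$U=100B\ell,\qquad W=6\kappa UB^L,\qquad H=100B,\qquad N=10^5\kappa UB^{L+1}.$$
For a test $(a,z,r)$, choose $\omega,\omega'\in[2,3)$ with $\omega\equiv(r-z)/B$ and $\omega'\equiv(r+z)/B$ modulo $1$. Its group has upper bound
$$\alpha=\frac\theta U+\frac\omega N+\frac{\omega'}{HN}.$$
Each of these bounds is at most $2/U$, so they sum to at most $1/50$.

Two clusters of sizes $s$ and $s'$ can together hold at most $\mathsf{room}=\lfloor\alpha s\rfloor+\lfloor\alpha s'\rfloor$ clients of this group.

**Lemma 9.** *Each test has an explicitly computable integer $P$ with the following property. Let*
$$s=N+U\xi+t,\qquad s'=HN-U\xi+t',$$
*where $|U\xi|\le3W$ and $0\le t,t'\le L$. Then $\mathsf{room}\in\{P-1,P\}$. It equals $P$ if the deviation at $\xi$ is at most $r-0.1$, and $P-1$ if the deviation is at least $r+0.1$.*

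*Proof.* The numbers $\theta N/U$ and $\omega H$ are integers. Put $u=B\theta\xi-z$. Expanding the products gives
$$\alpha s=P_1+\frac{r+u+\eta}B,\qquad\alpha s'=P_2+\frac{r-u+\eta'}B.$$
Here the integers $P_1,P_2$ depend only on the test, and
$$|\eta|,|\eta'|\le B\Big(\frac3H+\frac LU+\frac{6(3W+L)}N\Big)<0.1.$$

Let $P=P_1+P_2$. Shifting $u$ by a multiple of $B$ does not change the sum of the two floors. So we may assume that $|u|\le B/2$, in which case $|u|$ is the deviation. Both fractions then lie in $(-1,1)$, and at least one is positive. Both are positive if $|u|\le r-0.1$, and one is negative if $|u|\ge r+0.1$. ∎

**Centers.** Place variable block $i\in[\kappa]$ at $(i,0,0)$, and clause block $j\in[\kappa]$ at $(0,j,1)$. Let $\delta=1/(20\kappa^2W)$. A block at the point $p$ has two centers, $f=p$ and $f'=p+(0,0,\delta)$. Thus $k=4\kappa$.

**Anchors.** Each block has clients called *anchors*. It has $P$ anchors in the group of each digit test and of each of its own bundle tests. It has $P-1$ anchors in the group of every other test.

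In each group, place $\lfloor\alpha N\rfloor\ge2$ anchors at $f$ and the rest at $f'$. By Lemma 9 with $\xi=t=t'=0$, the number at $f'$ is within $1$ of $\lfloor\alpha HN\rfloor$. Add filler anchors until there are exactly $N$ anchors at $f$ and $HN$ at $f'$. Each center then has at least $N/2$ fillers.

**Tokens.** An occurrence of color $g$ in variable block $i$ and clause block $j$ gives one client, called a *token*. It belongs to the group of bit test $g$, and is placed at $(i,\,j,\,(i^2-j^2+1)/2)$.

This uses the familiar Voronoi diagram of points on two skew lines. A direct calculation shows that a token $e$ has the same distance $D_e\le2\kappa^2$ to the points of its two blocks. Its distance to every other block point is at least
$$\sqrt{D_e^2+1}\ge D_e+\frac1{5\kappa^2}.$$
Let $D=\sum_eD_e$.

### 7.3 Correctness

**Lemma 10.** *If $\varphi$ is satisfiable, then there is a fair assignment of cost at most $D+\delta W$.*

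*Proof.* Take a consistent choice of bits. Send each token to the center $f$ of one of its blocks in which its bit is $1$. This costs $D$.

Consider a block with bits $x$ that receives $t$ tokens. Put $\xi=\sum_gx_gB^g\le2B^L$, and aim for cluster sizes $s=N+U\xi+t$ and $s'=HN-U\xi$. By Lemmas 8 and 9, the room is $P$ for the digit tests, for the block's own bundle tests, and for the bit tests with $x_g=1$. For all other tests it is at least $P-1$. Since the block receives at most one token of each color, every group fits in its room.

Start with every anchor assigned to the center at its location. In each test group, move any excess over $\lfloor\alpha s\rfloor$ or $\lfloor\alpha s'\rfloor$ to the other center. This takes at most $\alpha U\xi+2$ anchors per group, and at most $U\xi/50+2\ell$ in total. Then move fillers to reach the sizes $s$ and $s'$ exactly.

The block moves at most $U\xi+2(U\xi/50+2\ell)\le3UB^L$ anchors, so there are enough fillers. Over all $2\kappa$ blocks, at most $W$ anchors move, each at cost $\delta$. ∎

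**Lemma 11.** *A fair assignment of cost at most $D+2\delta W$ yields a satisfying assignment of $\varphi$.*

*Proof.* Every token $e$ pays at least $D_e-\delta$. Since $\nu\le W$, the total cost beyond these amounts is at most $3\delta W<1/(5\kappa^2)$. It follows that every token is served in one of its two blocks, that no anchor leaves its block, and that at most $3W$ anchors switch centers.

In a given block, let $U\xi$ be the net number of anchors moved from $f'$ to $f$. The cluster sizes then have the form in Lemma 9. By fairness, the room is $P$ for every digit test, for the block's own bundle tests, and for the bit test of every token it serves. Each of these tests therefore has deviation less than $r+0.1$.

By Lemma 8, $\xi$ encodes a bit vector that satisfies the block's bundles and has a $1$ for every token the block serves. These bit vectors form a consistent choice. ∎

*Proof of Theorem 5.* We have $D+\delta W\le3\kappa^2\nu$ and $k\ell\ge4\kappa\cdot2L\ge8\nu$. Hence
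$$(k\ell)^{-5}(D+\delta W)\le\frac{3\kappa^2\nu}{(4\kappa)^4\cdot8\nu}\le\frac1{20\kappa^2}=\delta W.$$
By Lemmas 10 and 11, we can decide $\varphi$ by computing a $(1+(k\ell)^{-5})$-approximation, decoding it, and checking the resulting truth assignment.

The instance satisfies
$$\ell\le2L+2+2\kappa\lceil L/w\rceil=O(\nu/w),\qquad n=2\kappa(H+1)N+\nu\le2^{O(w\nu/\kappa)}\nu^{O(1)}.$$
Let $M$ be a large integer. Take any $\kappa\in[M,\sqrt\nu]$ and set $w=\lceil\kappa/M\rceil$. Then $k\ell=O(M\nu)$. Both $|I|$ and the construction time are at most $2^{O(\nu/M)}\nu^{O(1)}$. All hidden constants are absolute.

Given $c$, choose $M$ so that $|I|^c$ and the time for construction and decoding are $O(2^{\mu\nu/2})$. Then choose $\gamma$ so that $\gamma k\ell\le\mu\nu/2$. An algorithm as in the theorem would decide $\varphi$ in time $O(2^{\mu\nu})$, a contradiction.

Any fixed $\kappa\ge M$ gives the claim for fixed $k$, with $k_0=4M$. Taking $\kappa=\lfloor\sqrt\nu\rfloor$ gives $k=\Theta(\ell)$. ∎

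## 8 Conclusion

The product $k\ell$ is necessary for exact fair assignment, already in three dimensions. In the same spaces, any fixed relative error reduces the exponent to $k+\ell$, up to polylogarithmic factors. In general metrics, a logarithmic ratio needs an exponent of only $O(\ell\log Q)$.

Several questions remain. Is there a constant-factor approximation in general metrics with exponent nearly linear in $k+\ell$? Lemma 3(2) holds in every metric, so the obstacle lies in the moves between cells. Can the $O(\log k)$-approximation be made FPT in $\ell$ alone? Finally, our algorithms rely on the triangle inequality, and we have not obtained analogous results for $k$-means.
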